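# Sharp consistency thresholds for semiparametric maximum likelihood under general two-phase designs

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adaptive design; conditional likelihood; consistency; incidental parameters; maximum likelihood; rate of convergence; stratified sampling; two-phase sampling.

*MSC 2020:* Primary 62G20; secondary 62D05, 62F12.

*Abstract:* Van der Vaart & Wellner (2001) proved consistency of the semiparametric maximum likelihood estimators for two-phase Bernoulli sampling, with fixed strata and a totally bounded covariate space. We remove all topological conditions on the covariates and allow stratified and adaptive designs, a sampling fraction $p$ tending to zero, and a number of strata $J$ growing with the cohort size $n$. The absolute estimator is consistent if $J=o(np)$. The estimator restricted to the observed covariate values is consistent under single-wave sampling if $J=o(np^2)$. Both thresholds are sharp in logistic regression, so the two estimators are not asymptotically equivalent in general. We also give finite-sample error bounds with universal constants, which cover infinite-dimensional regression parameters.

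## 1. INTRODUCTION

In a two-phase study, a cohort is classified cheaply into strata and only part of each stratum is measured in full. A familiar model shows what the existing consistency theory leaves out.

*Example 1 (Logistic regression with normal covariates).* Let $X$ be standard normal in $R^d$, $d\ge2$, and let $\mathrm P(Y=1\mid X=x)=1/(1+e^{-\theta'x})$. A cohort of size $n$ is divided into $J$ strata according to $Y$ and a coarse version of $X$. About a fraction $p$ of each stratum is then measured, perhaps in several waves. In a large cohort $p$ is small, and it is tempting to make $J$ large. For which $J$, $p$ and sampling rules is the maximum likelihood estimator (MLE) consistent?

The estimators in question go back to Breslow & Holubkov (1997), Scott & Wild (1997) and Lawless, Kalbfleisch & Wild (1999). Their consistency was proved by van der Vaart & Wellner (2001, Theorem 2), henceforth VW, for Bernoulli sampling with fixed strata and fixed probabilities. VW assume that the covariate space is totally bounded and that the conditional stratum probabilities are uniformly continuous in $(\theta,x)$. Whatever the metric on the covariates, this forces equicontinuity in $\theta$. That fails in Example 1, even for the two case-control strata, once the parameter set has an interior point. VW list stratified sampling and infinite-dimensional regression parameters as further problems.

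Breslow, McNeney & Wellner (2003) added asymptotic normality and efficiency under Bernoulli sampling, and Lee (2007) studied efficiency in a multisample formulation. Both keep the strata fixed. Song, Zhou & Kosorok (2009) and Tao, Zeng & Lin (2017) treat related likelihoods in which continuous variables are recorded at the first phase. Zou, Hu, Kremling & Näf (2026) obtain rates for sieve MLEs in dominated i.i.d. missing-data models. For weighted estimators, stratified sampling is covered by Breslow & Wellner (2007) and Saegusa & Wellner (2013), and multiwave sampling by Kluger & Bates (2026). We know of no earlier consistency theorem for the present estimators that allows adaptive designs, or that determines how many strata they tolerate.

Section 2 describes the designs and factorizes the likelihood. Section 3 states a consistency theorem containing that of VW, a finite-sample bound, and a converse. Examples are in Section 4, open questions in Section 5, and proofs in the Appendix.

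## 2. THE MODEL AND MAXIMUM LIKELIHOOD ESTIMATION

Let $Z=(Y,X)$, where $X$ has an unknown law $G$ on a measurable space $\mathcal X$ with measurable points. Given $X=x$, the response $Y$ has density $f_\theta(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$, with $\theta\in\Theta$. The true parameters are $(\theta_0,G_0)$, and the true law of $Z$ is $P_0$. A subscript $\theta_0$ is shortened to $0$. Put
$$h^2(\theta)=\iint(\sqrt{f_\theta}-\sqrt{f_0})^2\,d\nu\,dG_0,\qquad \|G\|_{\mathcal H}=\sup_{g\in\mathcal H}|Gg| .$$
Throughout, suprema are assumed measurable and the classes $\mathcal H$ pointwise measurable.

The range of $Z$ is partitioned into $J$ strata, and $S=S(Z)$ is the stratum label. The partition may depend on $n$. As in VW, write
$$Q_j^*(x,\theta)=\mathrm P_\theta(S=j\mid X=x),\qquad Q_j(\theta,G)=\int Q_j^*(x,\theta)\,dG(x).$$
Let $\psi_j=Q_j^*(\cdot,\theta_0)$ and $Q_j=G_0\psi_j>0$, and let $P_j$ be the law of $Z$ given $S=j$.

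The cohort $Z_1,\dots,Z_n$ is i.i.d., and all the labels $S_i$ are seen. A *design* selects units one at a time and reveals their $Z_i$. Each choice, and the decision to stop, may depend on everything seen so far and on independent randomization. A design is *single-wave* if it uses only the labels and the randomization. Two single-wave designs are standard:

a) *Basic stratified sampling* draws a prescribed number of units from each stratum.

b) *Bernoulli sampling* measures unit $i$ with probability $\pi_{S_i}$, independently. We write $\mathrm P_\pi$ and $\mathrm E_\pi$ for this design.

Stratum $j$ contains $N_j$ units, of which $n_j$ are measured and $M_j=N_j-n_j$ are not. We call these numbers the *counts*. Let $m=\sum_jn_j$, and let $\sum'$ and $\prod'$ run over the measured units. Up to a factor free of the parameters, the likelihood is
$$L(\theta,G)={\prod}'f_\theta(Y_i\mid X_i)\,G\{X_i\}\ \prod_{j=1}^JQ_j(\theta,G)^{M_j}.$$

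An *absolute $\eta$-MLE* is a pair $(\hat\theta,\widehat G)$ at which $\log L$ is within $\eta\ge0$ of its supremum. A *restricted $\eta$-MLE* is defined in the same way, with $G$ confined to the measured covariate values. Allowing $\eta>0$ matters because VW show that an exact absolute maximizer need not exist.

Let $\varphi(a,b)=a\log(a/b)-a+b$, and recall that $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$. Fix $p\in(0,1]$ and $\kappa\ge1$, and set
$$\lambda=np,\qquad I=[p,\min(\kappa p,1)],\qquad \Omega=\{n_j\ge pN_j\text{ for all }j\},$$
$$B(\pi)=\sum_j\big[\varphi(n_j,\pi_jN_j)+\varphi\{M_j,(1-\pi_j)N_j\}\big],\qquad B=\min_{\pi\in I^J}B(\pi).$$
Thus $B$ measures how far the realized sampling fractions stray from $I$. It vanishes when they all lie in $I$.

For $\pi\in(0,1]^J$, define
$$s_\theta(x)=\sum_j\pi_jQ_j^*(x,\theta),\qquad k_\theta=\frac{\pi_Sf_\theta}{s_\theta},\qquad \ell_\pi(\theta)={\sum}'\log\frac{k_\theta}{k_0}(Z_i),\qquad \widetilde G_\theta=\frac1n{\sum}'\frac{\delta_{X_i}}{s_\theta(X_i)}.$$
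Here $\ell_\pi$ is a conditional log-likelihood ratio of the kind used by Breslow & Cain (1988), and $\widetilde G_\theta$ is a biased-sampling estimator in the manner of Vardi (1985).

Let $O_i=X_i$ for a measured unit and $O_i=S_i$ otherwise, and let $\mathbb P_n$ be the empirical measure of the $O_i$. On the disjoint union of $\mathcal X$ and $\{1,\dots,J\}$, let $\mu_{\theta,G}$ be the probability measure that equals $s_\theta\,dG$ on $\mathcal X$ and has mass $(1-\pi_j)Q_j(\theta,G)$ at $j$. Put
$$D_\pi(\theta,G)=\sum_{i=1}^n\log\frac{\mathbb P_n\{O_i\}}{\mu_{\theta,G}\{O_i\}}.$$
Let $D^a(\pi)$ be the infimum of $D_\pi(\theta_0,G)$ over all $G$, and $D^r(\pi)$ the infimum over restricted $G$. For finite measures, write $\rho^2(G,G')=\int(\sqrt{dG}-\sqrt{dG'})^2$.

**PROPOSITION 1.** *If $B(\pi)<\infty$, then*
$$\log L(\theta,G)={\sum}'\log k_\theta(Z_i)-D_\pi(\theta,G)+B(\pi)+\text{const},\tag{1}$$
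*where the constant is free of $\theta$, $G$ and $\pi$. Every absolute $\eta$-MLE satisfies*
$$\lambda\rho^2(\widehat G,\widetilde G_{\hat\theta})-\ell_\pi(\hat\theta)\le D^a(\pi)+\eta.\tag{2}$$
*Every restricted $\eta$-MLE satisfies (2) with $D^r$ in place of $D^a$.*

*Proof.* Identity (1) is the logarithm of
$$L(\theta,G)\prod_j\pi_j^{n_j}(1-\pi_j)^{M_j}={\prod}'k_\theta(Z_i)\prod_{i=1}^n\mu_{\theta,G}\{O_i\}.$$
Since $D_\pi/n$ is a Kullback–Leibler divergence, $D_\pi(\theta,G)\ge n\rho^2(\mathbb P_n,\mu_{\theta,G})$. In (2) we take $\pi\in I^J$, as we do in every application of it, so that $s_\theta\ge p$. Keeping only the part of $\rho^2$ on $\mathcal X$ then gives $D_\pi(\theta,G)\ge\lambda\rho^2(G,\widetilde G_\theta)$. Now compare $L(\hat\theta,\widehat G)$ with $\sup_GL(\theta_0,G)$. □

Each MLE therefore nearly maximizes a conditional likelihood that does not involve $G$. We shall see that under Bernoulli sampling the slack is of order at most $J$ for the absolute estimator and $J/p$ for the restricted one. Comparing these with $\lambda$ gives the two thresholds.

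## 3. MAIN RESULTS: CONSISTENCY, RATES AND SHARPNESS

For consistency we use conditions of the type introduced by Wald (1949). The regression model and $(\theta_0,G_0)$ are fixed, while the partition, the design, $p$ and $\eta$ may vary with $n$.

**W1.** $\Theta$ is dense in a compact metric space $\overline\Theta$. For each $\theta\in\overline\Theta\setminus\Theta$, we have $f_{\theta'}\to0$ as $\theta'\to\theta$ on a set of positive $P_0$-probability.

**W2.** For each $\theta\in\Theta$, $P_0$-almost surely as $\theta'\to\theta$,
$$\limsup f_{\theta'}\le f_\theta,\qquad \sup_n\sum_j|Q_j^*(X,\theta')-Q_j^*(X,\theta)|\to0 .$$

**W3.** $F=\sup_\theta\log(f_\theta/f_0)$ is $P_0$-integrable.

**W4.** $h(\theta)>0$ for $\theta\ne\theta_0$.

If $f_\theta(y\mid x)$ is continuous in $\theta$, then W2 holds for all partitions by Scheffé's theorem. The condition on the design is the following.

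**D.** $\lambda\to\infty$, and for some fixed $\kappa$ we have $B=O_P(J)+o_P(\lambda)$ and $\mathrm En_j\le\kappa\lambda Q_j$ for all $j$.

Condition D holds in each of these cases:

- any design, however adaptive, that ends with $pN_j\le n_j\le\kappa pN_j$;
- Bernoulli sampling with $\pi\in I^J$, by (5) below;
- stratified sampling with $n_j=\lceil pN_j\rceil$ and $\min_jQ_j\ge1/(2\lambda)$, as shown in the proof of Theorem 3.

**THEOREM 1 (Consistency).** *Assume W1–W4 and D. Let $(\hat\theta,\widehat G)$ be an $\eta$-MLE with $\eta=o(\lambda)$, and suppose that one of the following holds:*

(a) *the estimator is absolute and $J=o(np)$;*

(b) *the estimator is restricted, $J=o(np^2)$, $\mathrm P(\Omega)\to1$, and either the design is single-wave or $p$ is constant;*

(c) *the estimator is restricted and the partition is fixed.*

*Then:*

(i) *$\hat\theta\to\theta_0$ and $\|\widehat G-G_0\|_{\mathcal H}\to0$ in probability, for every uniformly bounded $G_0$-Glivenko–Cantelli class $\mathcal H$.*

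(ii) *The convergence is almost sure if $p$ is constant, the cohorts are initial segments of one i.i.d. sequence, $B=o(n)$ a.s., and, in case (b), $\Omega$ holds eventually a.s.*

(iii) *If in (ii) the partition is fixed and $\eta=0$, then $\mathcal H$ may be any Glivenko–Cantelli class with an integrable envelope.*

*Remark 1.* Conditions C2–C5 of VW imply W1–W4 with $\overline\Theta=\Theta$. For their design, take $p=\min_j\pi_j$ and $\kappa=1/p$; then $B=O(\log n)$ a.s. by (5). An $L_1$-bounded Glivenko–Cantelli class has an integrable envelope. Hence (iii), in cases (a) and (c), gives their Theorem 2 without their condition C1 and without continuity in $x$.

The next result does not use W1–W4 or D. Let $H(\delta)$ be the logarithm of the smallest number of brackets $[l,u]$, with $l\ge0$ and $\iint(\sqrt u-\sqrt l)^2d\nu\,dG_0\le\delta^2$, that cover $\{f_\theta\}$. Let $\gamma_{\mathcal H}=\mathrm E\|\mathbb G-G_0\|_{\mathcal H}$, where $\mathbb G$ is the empirical measure of $\lceil\lambda\rceil$ independent draws from $G_0$.

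**THEOREM 2 (Finite-sample bound).** *Let $J\le\lambda$ and $t\ge1$, let $\mathcal H$ be bounded by 1, and let $\varepsilon>0$ satisfy*
$$\int_0^\varepsilon H^{1/2}(u/\kappa)\,du\le\sqrt\lambda\,\varepsilon^2 .\tag{3}$$
*For an arbitrary design, put $\Gamma=B+J\log(e\kappa\lambda/J)$. For Bernoulli sampling with $\pi\in I^J$, one may take $\Gamma=J$ instead. There is a universal constant $C$ such that, with probability at least $1-Ce^{-t}$, every absolute $\eta$-MLE satisfies*
$$h(\hat\theta)\le Cr,\qquad\|\widehat G-G_0\|_{\mathcal H}\le C(r+\gamma_{\mathcal H}),\qquad\text{where } r^2=\varepsilon^2+\frac{\Gamma+t+\eta}{np}.\tag{4}$$
*Outside an event of probability $Ce^{-t}$, the bounds (4) also hold on $\Omega$ for every restricted $\eta$-MLE, with $r^2$ increased by $(J+t)/(np^2)$ for single-wave designs and by $(\Gamma+t)/(np^2)$ in general.*

For the converse, consider the following logistic model. Let $Y\in\{-1,1\}$ and $X=(U,V)\in[0,1]\times R$, with
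$$f_\theta(y\mid x)=\frac1{1+e^{-\theta yv}},\qquad\Theta=[\log2,\log5],\qquad\theta_0=\log3 .$$
Under $G_0$, let $U$ be uniform and $V$ an independent fair sign. Conditions W1–W4 hold for all partitions.

**THEOREM 3 (Sharpness).** *In this model there is $p^*>0$ with the following property. Let $p_n\le p^*$, $np_n\to\infty$ and $J_n\ge4$. Then there are product partitions with at most $J_n$ strata for which stratified sampling with $n_j=\lceil p_nN_j\rceil$ satisfies D and, for every $\eta=o(np_n)$:*

(a) *if $J_n/(np_n)\not\to0$, no sequence of absolute $\eta$-MLEs is consistent for $\theta_0$;*

(b) *if $J_n/(np_n^2)\not\to0$, no sequence of restricted $\eta$-MLEs is consistent for $\theta_0$.*

*Remark 2.* In the setting of VW the two estimators eventually coincide. Theorems 1 and 3 show that when $np^2\lesssim J\ll np$, the absolute estimator is consistent while the restricted one need not be. An instance is $p=n^{-1/3}$ and $J\sim n^{1/2}$.

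## 4. EXAMPLES

*Example 2 (Logistic regression with arbitrary covariates).* In Example 1, take $\Theta=R^d$ and any $G_0$ not carried by a proper linear subspace. Then W2 and W4 hold. So does W3, since $P_0F\le-P_0\log f_0\le\log2$. Compactify $R^d$ by the sphere of directions. As $\theta$ tends to infinity in direction $v$, we have $f_\theta\to0$ wherever $(2y-1)v'x<0$, which gives W1. Theorem 1 thus applies with no bound on $\theta$ and no moment condition on $X$.

*Example 3 (Normal linear regression).* Let $Y\mid X=x\sim\mathrm N(\beta'x,\sigma^2)$, with $\beta\in R^d$, $\sigma\ge\sigma_1>0$, and $G_0$ as in Example 2. The densities are uniformly bounded and $\log f_0$ is integrable, so W3 holds. Adjoining the directions of $\beta$ and the value $\sigma=\infty$ gives W1. The strata may be arbitrary measurable sets.

*Example 4 (Unbalanced designs).* In Example 2, suppose that $\Theta$ is bounded and $G_0\|X\|^2<\infty$. Then $H(\delta)\lesssim d\log(e/\delta)$ for $\delta\le1$. Take $\kappa=1/p$. For every design with $n_j\ge pN_j$, and bounded $\eta$, the absolute estimator satisfies
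$$h^2(\hat\theta)=O_P\{(d+J)\log n/(np)\}.$$
This includes measuring all cases and a vanishing fraction of the controls.

*Example 5 (An infinite-dimensional parameter).* Let $\operatorname{logit}f_\theta(1\mid x)=\theta(x)$, with $\theta$ in a Hölder ball of order $\alpha>d/2$ on $[0,1]^d$. Then $H(\delta)\lesssim\delta^{-d/\alpha}$ (van der Vaart & Wellner 1996, Theorem 2.7.1). For fixed $\kappa$, the absolute estimator has $h(\hat\theta)=O_P(\lambda^{-\alpha/(2\alpha+d)})$ whenever $\Gamma+\eta=O_P(\lambda^{d/(2\alpha+d)})$. This is the usual rate for $\lambda$ complete observations.

## 5. DISCUSSION AND FURTHER PROBLEMS

The two failures in Theorem 3 have different causes. Part (a) is an incidental-parameter effect in the sense of Neyman & Scott (1948). In part (b), the measured covariates of a small cell cannot reproduce its observed response rate, and the restricted estimator distorts $\theta$ to compensate. Neither failure reflects a lack of information: the proportion of measured units with $Y=V$ yields a consistent estimator.

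The thresholds describe the worst partition, and particular partitions may do better, as Theorem 1(c) shows. For multiwave designs with $p\to0$, our bound for the restricted estimator has $\Gamma$ in place of $J$, and we do not know whether this is necessary. Limit distributions with growing $J$, and likelihoods that use continuous first-phase variables, are not treated here.

## APPENDIX: PROOFS FOR SECTION 3

We first bound $D^a$ and $D^r$, and then show how to pass from Bernoulli sampling to any design. In the lemmas and in the proofs of Theorems 2 and 3, $C$ is a universal constant that may change from line to line.

The first lemma is a technical tool. Its proof adapts the volume-shrinking argument of Blum & Kalai (1999). For the multinomial case, with better constants, see Agrawal (2020).

**LEMMA A.1.** *Let $O_1,\dots,O_n$ be i.i.d. Let $\mathcal C$ be a convex set of nonnegative functions $g$ with $\mathrm Eg(O_1)\le1$. Suppose that $\mathcal C$ contains the constant 1 and has affine dimension $d$. Then $\Lambda=\sup_{g\in\mathcal C}\sum_i\log g(O_i)$ satisfies $\mathrm Ee^{\Lambda/8}\le2^d$.*

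*Proof.* The case $d=0$ is trivial. Otherwise parametrize $\mathcal C$ affinely as $\{g_u:u\in T\}$, where $T\subset R^d$ is convex with nonempty interior, $0\in T$ and $g_0=1$. By monotone convergence we may assume that $T$ is bounded. Let
$$l(u)=\sum_i\log g_u(O_i),\qquad A(u)=n(1-\mathrm E\sqrt{g_u})\ge0.$$
For $x\ge0$,
$$\Big(\frac{1+x^2}2\Big)^{-1/4}\le\Big(\frac2{1+x}\Big)^{1/2}\le\frac12+\frac1{1+x}\le1+\frac34(1-x)+\frac{x^2-1}4 .$$
Take $x=\sqrt{g_u}$ and note that $g_{u/2}=(1+g_u)/2$. By independence, $\mathrm Ee^{-l(u/2)/4}\le e^{A(u)}$. Also $\mathrm Ee^{l(u)/2}\le e^{-A(u)}$.

For $u^*\in T$, the map $u\mapsto u^*/2+u/4$ sends $T$ into $T$. Since $l$ is concave,
$$\int_Te^{l(u)/2}du\ge4^{-d}e^{l(u^*)/4}\int_Te^{l(u/2)/4}du .$$
Let $v=\int_Te^{-A}$. The Cauchy–Schwarz inequality gives $v^2\le\int_Te^{l(u/2)/4}du\int_Te^{-l(u/2)/4-2A(u)}du$. Hence
$$e^{\Lambda/4}\le4^d\Big(\frac1v\int_Te^{l(u)/2}du\Big)\Big(\frac1v\int_Te^{-l(u/2)/4-2A(u)}du\Big).$$
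Both factors in parentheses have mean at most 1. Take square roots and apply Cauchy–Schwarz again. □

For a multinomial sample, with $\mathcal C$ the set of all likelihood ratios, $\Lambda$ is the sum over cells of $\varphi(\text{count},\text{mean})$. Put $K=\sum_j\varphi(N_j,nQ_j)$. Then $K+B(\pi)$ is this statistic for the $2J$ cells of Bernoulli sampling. Therefore
$$\mathrm Ee^{K/8}\le2^J,\qquad\mathrm E_\pi e^{B(\pi)/8}\le4^J.\tag{5}$$

The next proof uses the duality behind the profile likelihood of Scott & Wild (1997). Allowing mass off the sample adds a positivity constraint to the dual, as in Honda & Takemura (2010).

**LEMMA A.2.** $\mathrm E_\pi\exp\{D^a(\pi)/8\}\le2^J$.

*Proof.* Let $\psi=(\psi_1,\dots,\psi_J)'$, and let $\mathcal K$ be the closed convex cone generated by its range. Over $g_i\ge0$ and $z\in\mathcal K$, maximize
$${\sum}'\log g_i+\sum_jM_j\log q_j-n\sum_jq_j,\qquad\text{where } q={\sum}'g_i\psi(X_i)+z .$$
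This function is upper semicontinuous, and it is finite at $g_i=1$, $z=G_0\psi$. It tends to $-\infty$ as $\sum_jq_j=\sum'g_i+\sum_jz_j\to\infty$. So a maximizer exists.

At the maximizer put $a_j=1-M_j/(nq_j)$, with $a_j=1$ if $M_j=0$. We vary $g_i$, add a positive multiple of $\psi(x)$ to $z$, and rescale $(g,z)$. These three perturbations give, in turn,
$$1/g_i=n\,a'\psi(X_i),\qquad a'\psi(x)\ge0\ \text{ for all }x,\qquad\sum_jq_j=1 .$$
The vector $z$ is a limit of integrals of $\psi$ against finitely supported measures. Add these measures to $\sum'g_i\delta_{X_i}$ and normalize. Since tied observations have equal $g_i$, we obtain in the limit
$$D^a(\pi)\le{\sum}'\log\frac{a'\psi(X_i)}{s_0(X_i)}+\sum_{j:M_j>0}M_j\log\frac{1-a_j}{1-\pi_j}=\sum_{i=1}^n\log r_a(O_i).$$
Here $r_a=a'\psi/s_0$ on $\mathcal X$, and $r_a(j)=(1-a_j)/(1-\pi_j)$. Points $j$ with $\pi_j=1$ never occur under $\mathrm P_\pi$ and are discarded.

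Let $a$ range over the nonrandom convex set defined by $\max_ja_j\le1$ and $a'\psi\ge0$ on $\mathcal X$. The functions $r_a$ are nonnegative and affine in $a$, and $r_\pi=1$. Moreover,
$$\mathrm E_\pi r_a(O_1)=\sum_ja_jQ_j+\sum_{j:\pi_j<1}(1-a_j)Q_j\le1.$$
Lemma A.1 completes the proof. □

**LEMMA A.3.** *Consider a single-wave design, and let $\pi\in(0,1]^J$ be a function of the counts. For $t\ge0$,*
$$\mathrm P\big[\Omega\cap\{D^r(\pi)>B(\pi)+C(J+t)/p\}\big]\le3e^{-t}.$$

*Proof.* Condition on the counts, and assume that $\Omega$ holds and $B(\pi)<\infty$. The measured units are then independent, and $n_j$ of them have law $P_j$. Let $\bar\pi_j=n_j/N_j$ for occupied strata and $\bar\pi_j=1$ for empty ones. Write $\bar s,\bar k,\bar G$ for $s_0,k_0,\widetilde G_0$ computed with $\bar\pi$.

We first show that, for $g\ge0$,
$$\mathrm E\Big\{{\prod}'g(Z_i)\Bigm|\text{counts}\Big\}\le\exp\big[K+nP_0\{\bar\pi_S(g-1)\}\big].\tag{6}$$
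For an occupied stratum put $b_j=nQ_j/N_j$. Then
$$n_j\log P_jg\le n_j(b_jP_jg-1-\log b_j)\le n\bar\pi_jQ_jP_j(g-1)+\varphi(N_j,nQ_j).$$
For an empty stratum the right side equals $nQ_jP_jg\ge0$. Summing over $j$ proves (6).

From now on, sums over $j$ run over the occupied strata. Let $W_j=\sum'\bar\pi_j\psi_j(X_i)/\bar s(X_i)$, so that $W_j>0$ a.s. and $\sum_jW_j\le m$. With $\pi=\bar\pi$, the finite measure $\mu_{\theta_0,\bar G}$ agrees with $\mathbb P_n$ on $\mathcal X$ and has mass $M_jW_j/(nn_j)$ at $j$. Its total mass is $c=\bar G(\mathcal X)$. Using $\log c\le c-1$, we get
$$D_{\bar\pi}(\theta_0,\bar G/c)\le\sum_j\varphi(M_j,M_jW_j/n_j)\le\Phi/p,\qquad\text{where }\Phi=\sum_j\varphi(n_j,W_j).$$
Apply (1) with both $\pi$ and $\bar\pi$. Since $B(\bar\pi)=0$,
$$D^r(\pi)\le B(\pi)+{\sum}'\log(k_0/\bar k)(Z_i)+\Phi/p .\tag{7}$$
For $g=k_0/\bar k$ we have $P_0(\bar\pi_Sg)=G_0\bar s=P_0\bar\pi_S$. By (6), the sum in (7) exceeds $K+t$ with conditional probability at most $e^{-t}$.

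It remains to bound $\Phi$. For an integer vector $u=(u_j)$, let
$$\alpha_j=e^{u_j/\sqrt{n_j}},\qquad b=\sum_j\alpha_j\bar\pi_j\psi_j/\bar s,\qquad g_u=\alpha_Se^{1-b(X)},$$
with $\alpha_j=0$ for empty strata. Then $P_0(\bar\pi_Sg_u)=G_0(\bar s\,be^{1-b})\le G_0\bar s$. Since $\sum_{v\in\mathbb Z}e^{-|v|/6}<13$, inequality (6) shows that
$$\xi=\sum_u\prod_j\frac{e^{-|u_j|/6}}{13}\ {\prod}'g_u(Z_i)$$
has conditional mean at most $e^K$.

Let $y_j=\log(W_j/n_j)$, and choose $u_j$ by rounding $-\sqrt{n_j}\,y_j$ towards zero. Then $|\log\alpha_j+y_j|\le n_j^{-1/2}$, and so
$${\sum}'\log g_u(Z_i)=-\sum_jn_jy_j-\sum_jn_j\varphi(1,\alpha_je^{y_j})\ge\Phi-J .$$
The inequality $e^y-1-y\ge\min(y^2,|y|)/3$ gives $|u_j|\le3\varphi(n_j,W_j)$. Keeping only this term of $\xi$, we find $\log\xi\ge\Phi/2-4J$. Thus $\Phi\le2(K+t+4J)$ except with conditional probability $e^{-t}$. Finally, (5) gives $K\le8(J+t)$ except with probability $e^{-t}$. □

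Below, a *statistic* $T(\pi)$ is a function of $\pi$, the counts and the unordered measured observations.

**LEMMA A.4.** *Let $J\le\lambda$. There are functions $\hat\pi\in I^J$ and $\Delta$ of the counts, with*
$$B(\hat\pi)\le\Delta\le C\{B+J\log(e\kappa\lambda/J)\},$$
*such that, for every design and every statistic $T\ge0$,*
$$\mathrm E\{e^{-\Delta}T(\hat\pi)\}\le\sup_{\pi\in I^J}\mathrm E_\pi T(\pi).\tag{8}$$

*Proof.* Generate the labels and, independently, an array of independent variables $Z_{jk}\sim P_j$. Give the value $Z_{jk}$ to the $k$th unit measured in stratum $j$. Given the past, an unmeasured unit of stratum $j$ has law $P_j$, so this construction reproduces the law of the data under any design.

Under $\mathrm P_\pi$, given the labels and the array, the allocation $(n_j)$ has probability
$$b(\pi)=\prod_j\binom{N_j}{n_j}\pi_j^{n_j}(1-\pi_j)^{M_j}.$$
Let $\Pi$ consist of the points of $I^J$ whose coordinates have the form $p+kJ/(\kappa n)$, with $k$ an integer. Then $|\Pi|\le(1+\kappa^2\lambda/J)^J$. Obtain $\hat\pi$ by rounding a minimizer of $B(\pi)$ down to $\Pi$, and set $\Delta=\log\{|\Pi|/b(\hat\pi)\}$.

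Whatever allocation the design produces, $e^{-\Delta}T(\hat\pi)$ is one term of the sum of $|\Pi|^{-1}b(\pi)T(\pi)$ over all $\pi\in\Pi$ and all allocations. Taking expectations proves (8).

To bound $\Delta$, note that $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$ gives
$$m\le2\kappa\lambda+2B.\tag{9}$$
Hence $B(\hat\pi)\le B+mJ/(\kappa\lambda)\le3B+2J$. With $\omega_k=e^{-k}k^k/k!$, we have
$$b(\hat\pi)=e^{-B(\hat\pi)}\prod_j\omega_{n_j}\omega_{M_j}/\omega_{N_j}.$$
Each factor of the product is a binomial probability, so it is at most 1. Since $\omega_k$ decreases, the factor is at least $\omega_{n_j}\ge e^{-1}(1+n_j)^{-1/2}$. By Jensen's inequality,
$$B(\hat\pi)\le-\log b(\hat\pi)\le B(\hat\pi)+J+\tfrac12J\log(1+m/J).$$
Now use (9) again. □

Let $\tau_\theta(x)$ be the $L_2(\nu)$-distance between $\sqrt{k_\theta(\cdot\mid x)}$ and $\sqrt{k_0(\cdot\mid x)}$. Put $h_\pi^2(\theta)=G_0(s_0\tau_\theta^2)$.

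**LEMMA A.5.** *For $\pi\in I^J$:*

(i) $h_\pi^2(\theta)\ge p\,h^2(\theta)/2$.

(ii) $\lambda\rho^2(\widetilde G_\theta,\widetilde G_0)\le\sum'\tau_\theta^2(X_i)$.

(iii) *The class $\{k_\theta\}$ is covered by $e^{H(\delta)}$ brackets of Hellinger size at most $2\kappa\sqrt p\,\delta$ with respect to $s_0\,d\nu\,dG_0$.*

*Proof.* (i) Fix $x$, and let $a=\int\sqrt{k_\theta k_0}\,d\nu$ and $a_1=\int\sqrt{f_\theta f_0}\,d\nu$. Then
$$s_0\tau_\theta^2\ge s_0(1-a^2)=\inf_c\int\pi_S(c\sqrt{f_\theta}-\sqrt{f_0})^2d\nu\ge p(1-a_1^2)\ge p(1-a_1).$$
Integrate with respect to $G_0$.

(ii) The $L_2(\nu)$-norm of $\sqrt{k_\theta/\pi_S}$ is $s_\theta^{-1/2}$. Hence $|s_\theta^{-1/2}-s_0^{-1/2}|\le\tau_\theta/\sqrt p$.

(iii) Suppose $l\le f_\theta\le u$. Put $s^-=\max(p,\int\pi_Sl\,d\nu)$ and $s^+=\min(\kappa p,\int\pi_Su\,d\nu)$. Then $\pi_Sl/s^+\le k_\theta\le\pi_Su/s^-$. Let $w(x)$ be the $L_2(\nu)$-norm of $\sqrt u-\sqrt l$. We have $\sqrt{s^+}-\sqrt{s^-}\le\sqrt{\kappa p}\,w$, and therefore
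$$\sqrt{s_0}\,\Big\|\sqrt{\pi_Su/s^-}-\sqrt{\pi_Sl/s^+}\Big\|_{L_2(\nu)}\le\Big(\sqrt{s_0/s^-}+\sqrt{s_0/s^+}\Big)\sqrt{\kappa p}\,w\le2\kappa\sqrt p\,w.\qquad□$$

We shall also use the elementary bound
$$\mathrm E_\pi\exp\Big\{u{\sum}'g(Z_i)\Big\}\le\exp\{(e^u-1)\,nP_0(\pi_Sg)\},\qquad0\le g\le1,\ u\in R.\tag{10}$$
For $\pi\in I^J$, the mean $nP_0(\pi_Sg)$ lies between $\lambda P_0g$ and $\kappa\lambda P_0g$.

**LEMMA A.6.** *Let $\pi\in I^J$, $\lambda\ge1$ and $t\ge1$, and let $\mathcal H$ be bounded by 1. With $\mathrm P_\pi$-probability at least $1-e^{-t}$,*
$$\|\widetilde G_0-G_0\|_{\mathcal H}\le C\big(\gamma_{\mathcal H}+\sqrt{t/\lambda}+t/\lambda\big).$$

*Proof.* Retain each measured unit independently with probability $p/s_0(X_i)$. Let $G'$ give mass $1/\lambda$ to each retained $X_i$. Then $\widetilde G_0$ is the conditional mean of $G'$ given the data. The retained points form an i.i.d. sample from $G_0$ whose size is binomial$(n,p)$. Jensen's inequality, followed by comparison with a sample of size $\lceil\lambda\rceil$, gives
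$$\mathrm E_\pi\|\widetilde G_0-G_0\|_{\mathcal H}\le2\gamma_{\mathcal H}+3\lambda^{-1/2}.$$

Talagrand's inequality (see Bousquet 2002) concerns the supremum of sums of i.i.d. centred terms bounded by $b$, each sum having variance at most $v$. It states that the supremum exceeds twice its mean plus $C(\sqrt{vt}+bt)$ with probability at most $e^{-t}$. Here $b=2/\lambda$ and $v=1/\lambda$. □

*Proof of Theorem 1.* We prove (i) and (ii) together, reading $o(1)$ in probability for (i) and almost surely for (ii). In (ii) we take $\kappa=1/p$, which does not increase $B$. In every case $J=o(\lambda)$, so $\Delta/\lambda=o(1)$.

Call a statistic $T(\pi)\ge0$ *negligible* if for each $\epsilon>0$ there is $c>0$ with $\sup_{\pi\in I^J}\mathrm P_\pi(T>\epsilon)\le e^{-c\lambda}$ for large $n$. For such a statistic, (8) gives
$$\mathrm P\{T(\hat\pi)>\epsilon,\ \Delta\le c\lambda/2\}\le e^{-c\lambda/2}.$$
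Hence $T(\hat\pi)=o(1)$, using the Borel–Cantelli lemma in (ii). From now on $s_\theta$, $k_\theta$ and $\widetilde G_\theta$ are evaluated at $\hat\pi$, except under $\mathrm P_\pi$.

Lemma A.6 yields
$$\|\widetilde G_0-G_0\|_{\mathcal H}=o(1)\tag{11}$$
for every bounded Glivenko–Cantelli class. Also, for any fixed integrable $g\ge0$,
$$\lambda^{-1}{\sum}'g(Z_i)\le\kappa P_0g+o(1).\tag{12}$$
In (ii) this follows from the strong law for the whole cohort. In (i) it follows from (10) when $g$ is bounded. For general $g$, each unit is selected before its value is seen, so D gives
$$\mathrm E{\sum}'(g-A)^+=\sum_j\mathrm En_j\,P_j(g-A)^+\le\kappa\lambda P_0(g-A)^+ .$$
Apply Markov's inequality and let $A\to\infty$.

*Step 1: the right side of (2) is $o(\lambda)$.* In case (a), $D^a/\lambda$ is negligible by Lemma A.2.

In case (b) with a single-wave design, Lemma A.3 applies directly to $\hat\pi$. In case (b) with constant $p$, Lemma A.3 applied to Bernoulli sampling shows that $1_\Omega\{D^r(\pi)-B(\pi)\}^+/\lambda$ is negligible. In both situations $B(\hat\pi)\le\Delta=o(\lambda)$.

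In case (c), let $\mathcal V$ be the range of the matrix $G_0(\psi\psi')$. It contains $Q=G_0\psi$, and it contains $\psi(X)$ almost surely. By (11), $\widetilde G_0(\psi\psi')\to G_0(\psi\psi')$ and $\widetilde G_0\psi\to Q$. The limit matrix is invertible on $\mathcal V$. So the equation
$$\widetilde G_0(\psi\psi')\,\beta=Q-\widetilde G_0\psi$$
has, with probability tending to one (eventually, in (ii)), a solution $\beta=o(1)$. For small $\beta$, the measure $dG=(1+\beta'\psi)\,d\widetilde G_0$ is a restricted probability measure with $G\psi=Q$. Thus
$$D^r(\hat\pi)\le-{\sum}'\log\{1+\beta'\psi(X_i)\}+\sum_j\varphi\{M_j,n(1-\hat\pi_j)Q_j\}+\Big(n\sum_j\hat\pi_jQ_j-m\Big).$$
The first term is $o(\lambda)$ by (9). Divided by $\lambda$, the second is negligible by Lemma A.1 for a multinomial with $J+1$ cells. The absolute value of the third, divided by $\lambda$, is negligible by (10).

*Step 2: consistency of $\hat\theta$.* For $\theta_1\in\overline\Theta$, let $V_\delta$ be the set of $\theta\in\Theta$ at distance less than $\delta$ from $\theta_1$. Put $u_\delta=\sup_{V_\delta}\log(f_\theta/f_0)$. We show that if $\theta_1\ne\theta_0$, then for some $\delta,c>0$,
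$$\sup_{V_\delta}\ell_{\hat\pi}/\lambda\le-c+o(1).\tag{13}$$

Suppose first that $\theta_1\in\Theta$. For $A>0$, define
$$v=\max\{\log(f_{\theta_1}/f_0),-A\},\qquad w=v+\log(s_0/s_{\theta_1}),$$
$$\sigma_\delta=\sup_n\sup_{\theta\in V_\delta}\sum_j|Q_j^*(\cdot,\theta)-Q_j^*(\cdot,\theta_1)|,\qquad e_\delta=(u_\delta-v)^++\kappa\sigma_\delta .$$
Since $|\log(s_\theta/s_{\theta_1})|\le\kappa\sigma_\delta$ on $V_\delta$,
$$\sup_{V_\delta}\log(k_\theta/k_0)\le w+e_\delta.\tag{14}$$
The function $e_\delta$ is free of $n$ and $\pi$, and is bounded by $F+A+2\kappa$. By W2 and dominated convergence, $P_0e_\delta\to0$ as $\delta\downarrow0$.

Next, $e^{w/2}\le\sqrt{k_{\theta_1}/k_0}+\sqrt\kappa\,e^{-A/2}$. By Lemma A.5(i) and W4, for large $A$,
$$\mathrm E_\pi\exp\Big\{\tfrac12{\sum}'w(Z_i)\Big\}\le\exp\big[-\lambda\{h^2(\theta_1)/4-\kappa^{3/2}e^{-A/2}\}\big]\le e^{-\lambda h^2(\theta_1)/8}.$$
Hence $\{\lambda^{-1}\sum'w(Z_i)+h^2(\theta_1)/4\}^+$ is negligible. Choose $\delta$ with $\kappa P_0e_\delta\le h^2(\theta_1)/8$. Then (12) and (14) give (13).

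Suppose now that $\theta_1\notin\Theta$, and let $2b>0$ be the probability in W1. For any $A$, the set $E=\{u_\delta\le-A\}$ has $P_0E\ge b$ when $\delta$ is small. On $V_\delta$,
$$\log(k_\theta/k_0)\le F+\log\kappa-A1_E .$$
By (10), $\{b-\lambda^{-1}\sum'1_E(Z_i)\}^+$ is negligible. Together with (12), this gives (13) once $Ab>\kappa(P_0F+\log\kappa)$.

The complement in $\overline\Theta$ of an open neighbourhood of $\theta_0$ is compact, so finitely many of these balls cover it. By (2) and Step 1, $\ell_{\hat\pi}(\hat\theta)/\lambda\ge-o(1)$. Therefore $\hat\theta\to\theta_0$.

*Step 3: consistency of $\widehat G$.* Take $\theta_1=\theta_0$ in (14), so that $w=0$. Then $\ell_{\hat\pi}(\hat\theta)/\lambda\le\kappa P_0e_\delta+o(1)$ for each $\delta$, and (2) gives $\rho(\widehat G,\widetilde G_{\hat\theta})=o(1)$. If one of two finite measures is a probability, their total variation distance is at most $\rho(2+\rho)$. Moreover, once $\hat\theta\in V_\delta$,
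$$\|\widetilde G_{\hat\theta}-\widetilde G_0\|_{TV}\le\frac\kappa\lambda{\sum}'\sigma_\delta(X_i)\le\kappa^2G_0\sigma_\delta+o(1).$$
Letting $\delta\downarrow0$ and using (11) proves (i) and (ii).

*Step 4: proof of (iii).* Here we use the likelihood equation, as VW do. Differentiate $\log L$ along $\{1+u(g-\widehat Gg)\}\,d\widehat G$, for bounded $g$, at $u=0$. This gives
$$\hat s\,d\widehat G=\frac1n{\sum}'\delta_{X_i},\qquad\hat s=\sum_j\Big\{1-\frac{M_j}{nQ_j(\hat\theta,\widehat G)}\Big\}Q_j^*(\cdot,\hat\theta).$$
Part (ii), applied to the functions $\psi_j$ and $\sigma_\delta$, shows that $Q_j(\hat\theta,\widehat G)\to Q_j$. Since $B=o(n)$, we have $n_j\ge pN_j-o(n)$. Hence eventually $\hat s\ge p/2$ everywhere, and $\widehat G\le2\lambda^{-1}\sum'\delta_{X_i}$.

Let $\bar H$ be the envelope of $\mathcal H$. By (12),
$$\limsup\widehat G(\bar H1\{\bar H>A\})\le2\kappa\, G_0(\bar H1\{\bar H>A\}).$$
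A continuous transform of a Glivenko–Cantelli class is Glivenko–Cantelli if it has an integrable envelope (van der Vaart & Wellner 2000). So (ii) applies to $\mathcal H$ truncated at $\pm A$. Let $A\to\infty$. □

*Proof of Theorem 2.* We use Theorem 1 of Wong & Shen (1995), which reads as follows. There are universal positive constants $c_1,\dots,c_4$, with $c_3\ge1$, such that if a class of densities has Hellinger bracketing entropy $H_1$ and
$$\int_{x^2/2^8}^{\sqrt2x}H_1^{1/2}(u/c_3)\,du\le c_4\sqrt n\,x^2,$$
then, except with probability $4e^{-c_2nx^2}$, every member at Hellinger distance at least $x$ from the true density has $n$-sample log-likelihood ratio less than $-c_1nx^2$.

Under $\mathrm P_\pi$, record $Z_i$ for a measured unit and a dummy symbol otherwise. Consider the laws with density $k_\theta s_0$ with respect to $\nu\times G_0$ and the remaining mass on the dummy symbol. Their log-likelihood ratios are $\ell_\pi(\theta)$, and their distances from the truth are $h_\pi(\theta)$. The average of $H^{1/2}(u/\kappa)$ over $[0,v]$ decreases in $v$. So by (3) and Lemma A.5(iii), the entropy condition holds for all $x\ge C\sqrt p\,\varepsilon$.

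Take such an $x$ with $nx^2\ge1$, and apply the theorem at $x,2x,4x,\dots$. Except with probability $Ce^{-c_2nx^2}$,
$$\ell_\pi(\theta)\le-c_1nh_\pi^2(\theta)/4\qquad\text{whenever }h_\pi(\theta)\ge x.$$

To handle the remaining $\theta$, suppose $x^2\le1/2$. Multiply every law by $1-x^2$ and put mass $x^2$ at a new point. The entropy does not increase, and every modified law is at distance at least $x$ from the truth. Hence, except with probability $4e^{-c_2nx^2}$,
$$\sup_\theta\ell_\pi(\theta)\le-n\log(1-x^2)\le2nx^2 .$$
Define
$$T_1=\min\Big[\lambda,\ \sup_\theta\{\ell_\pi(\theta)+c_1nh_\pi^2(\theta)/4\}\Big].$$
If $x^2>1/2$, then $T_1\le2nx^2$ trivially. It follows that $T=T_1$ satisfies
$$\mathrm P_\pi\{T>C(\lambda\varepsilon^2+J+t)\}\le Ce^{-t}\qquad\text{for all }t\ge1,\ \pi\in I^J.\tag{15}$$

Next let
$$T_2=\sup_\theta\Big\{{\sum}'\tau_\theta^2(X_i)-4nh_\pi^2(\theta)\Big\}.$$
By (3), $H\{\varepsilon/(2\kappa)\}\le4\lambda\varepsilon^2$. So at most $e^{4\lambda\varepsilon^2}$ brackets $[l,u]$ of size $\sqrt p\,\varepsilon$ cover $\{k_\theta\}$. For each bracket put
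$$g(x)=\min\Big\{2,\ \big(\|\sqrt l-\sqrt{k_0}\|_{L_2(\nu)}+\|\sqrt u-\sqrt l\|_{L_2(\nu)}\big)^2\Big\}.$$
If $k_\theta$ lies in the bracket, then $\tau_\theta^2\le g$ and $G_0(s_0g)\le2h_\pi^2(\theta)+8p\varepsilon^2$. By (10), $\mathrm E_\pi\exp\{\sum'g(X_i)/2\}\le\exp\{nG_0(s_0g)\}$. A union bound gives $\mathrm P_\pi(T_2>24\lambda\varepsilon^2+2t)\le e^{-t}$, so $T_2$ satisfies (15).

By Lemmas A.6, A.2 and A.3, the bound (15) also holds for
$$T_3=\lambda\big[\min\{1,(\|\widetilde G_0-G_0\|_{\mathcal H}-C\gamma_{\mathcal H})^+\}\big]^2,\qquad T_4=D^a(\pi),\qquad T_5=p1_\Omega\{D^r(\pi)-B(\pi)\}^+ .$$

For any $T$ satisfying (15), the variable $\exp[\{T-C(\lambda\varepsilon^2+J)\}/(2C)]$ has $\mathrm E_\pi$-mean bounded by a universal constant. Apply (8) and Markov's inequality. Under any design, with probability at least $1-Ce^{-t}$,
$$\max_{1\le k\le5}T_k(\hat\pi)\le C(\lambda\varepsilon^2+\Gamma+t).$$
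For $T_5$ the term $\lambda\varepsilon^2$ may be dropped, since it does not appear in Lemma A.3. Under Bernoulli sampling we use the true $\pi$ in place of $\hat\pi$. The same bounds then hold with $\Gamma=J$, and $B(\pi)\le C(J+t)$ except with probability $e^{-t}$, by (5).

The claim (4) is trivial unless $r$ is below a small universal constant. In that case the truncations in $T_1$ and $T_3$ are inactive. Then (2) gives
$$\lambda\rho^2(\widehat G,\widetilde G_{\hat\theta})+c_1nh_{\hat\pi}^2(\hat\theta)/4\le T_1+T_4+\eta\le C\lambda r^2 .$$
Lemma A.5(i) yields $h(\hat\theta)\le Cr$. Lemma A.5(ii) and the bound on $T_2$ yield $\rho(\widetilde G_{\hat\theta},\widetilde G_0)\le Cr$. Hence $\|\widehat G-\widetilde G_0\|_{TV}\le Cr$, and the bound on $T_3$ completes the proof of (4).

For a restricted estimator on $\Omega$, replace $T_4$ by $B(\hat\pi)+T_5/p$. In general $T_5\le C(\Gamma+t)$. For a single-wave design, Lemma A.3 applies directly and gives $T_5\le C(J+t)$. □

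*Proof of Theorem 3.* Let $J_0=\min(\lfloor J_n/2\rfloor-1,\lfloor\lambda/2\rfloor)$, so that $J_0\ge\min(J_n,\lambda)/5$ for large $n$. Divide the range of $U$ into $J_0$ *small cells* of length $1/\lambda$ and one *large cell*. Cross the cells with $Y$ to form the strata. Then $Q_j\ge1/(2\lambda)$ for all $j$, and $\lambda\le m\le3\lambda$.

We first verify D with $\kappa=3$. We have $\mathrm En_j\le\lambda Q_j+1\le3\lambda Q_j$. A stratum contributes to $B$ only if $0<pN_j<1/3$, and then it contributes at most $\log\{1/(pN_j)\}\le2/\{p(N_j+1)\}$. Since $\mathrm E(N_j+1)^{-1}\le1/(nQ_j)$, the mean of $B$ is at most four times the number of strata.

Reparametrize by $q=1/(1+e^{-\theta})\in[2/3,5/6]$, so that $q_0=3/4$. The total masses of the cells separate from the rest of the likelihood. Hence, for either estimator,
$$\sup_G\log L(\theta,G)=\text{const}+{\sum}'\log f_\theta(Y_i\mid X_i)+\sum_b\log\Psi_b(q),$$
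where $b$ runs over the cells and
$$\Psi_b(q)=\sup_{g,w}\ w^{M^+}(1-w)^{M^-}\prod_ig_i .$$
Here $M^\pm$ count the unmeasured units of the cell with $Y=\pm1$. The $g_i$ are the conditional masses of its measured points, which are almost surely distinct, and $w$ is its conditional probability of $Y=1$. For the absolute estimator the constraints are
$$\sum_ig_if_\theta(1\mid X_i)\le w,\qquad\sum_ig_if_\theta(-1\mid X_i)\le1-w,\tag{16}$$
because $f_\theta(1\mid x)$ takes every value in $(0,1)$ on the cell. For the restricted estimator both constraints are equalities. Write $M=M^++M^-$, $\bar w=M^+/M$ and $a=2q-1$.

*The large cell.* Suppose it has $m_0$ measured units. Then $\Psi_b(q)\le m_0^{-m_0}\bar w^{M^+}(1-\bar w)^{M^-}$. Both $\bar w$ and the proportion of measured units with $V=1$ tend to $1/2$ in probability. Spread mass $\{1\pm(2\bar w-1)/a\}/2$ equally over the measured units with $V=\pm1$. This gives $w=\bar w$, and attains the upper bound up to a factor $e^{-o_P(\lambda)}$, uniformly in $q$.

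The product $YV$ is independent of $(U,Y)$, so the number of measured units with $Y=V$ is binomial$(m,3/4)$ given the counts. Therefore, uniformly in $q$,
$$\sup_G\log L=\text{const}+m\big\{\tfrac34\log q+\tfrac14\log(1-q)\big\}+\sum_{b\text{ small}}\log\Psi_b(q)+o_P(\lambda).\tag{17}$$

*The small cells.* Put $\sigma=1$ for the absolute estimator and $\sigma=1/p$ for the restricted one. Fix $\zeta\in(0,1/12]$ and let $p^*\le1/32$. Call a small cell *regular* if each of its two strata has exactly one measured unit, $M\ge1/(2p)$, and $|2\bar w-1|\le\zeta$. Its two stratum sizes are binomial with mean $1/(2p)$. So the probability of regularity tends to 1 as $p^*\downarrow0$, uniformly in $n$.

In each of three cases we find $\xi_b$ such that
$$\log\Psi_b(q)-\log\Psi_b(q')\ge\xi_b\,(q'-q)\qquad\text{for all }q<q'.$$

1. *The cell is regular and its two measured values of $V$ agree.* Given regularity, this has probability $2\cdot\frac34\cdot\frac14=\frac38$. By symmetry, suppose both values equal 1.

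   For the restricted estimator $w=q$. The derivative of $\log\Psi_b$ is then $M(\bar w-q)/\{q(1-q)\}\le-M/2\le-1/(4p)$.

   For the absolute estimator, (16) gives $g_1g_2\le w^2/(4q^2)$, and equality is feasible when $w\le q$. The maximizer of $w^{M^++2}(1-w)^{M^-}$ is at most $\bar w+2/M\le2/3$. So $\Psi_b(q)$ is a constant multiple of $q^{-2}$.

   For both estimators we may take $\xi_b=\sigma/4$.

2. *The cell is regular and the two values differ.* For given $w$, the largest feasible $g_1g_2$ is a log-concave function of $w$, symmetric about $1/2$. So the maximization may be confined to $w$ between $1/2$ and $\bar w$. There $z=2w-1$ satisfies $|z|\le\zeta\le a^2$.

   Equality in (16) gives $g_1+g_2=1$ and $|g_1-g_2|=|z|/a\le a$. At this point the gradient $(g_2,g_1)$ of $g_1g_2$ lies in the cone spanned by the constraint vectors $(q,1-q)$ and $(1-q,q)$. By log-concavity, the point is also optimal for the absolute estimator.

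   Thus $g_1g_2=(1-z^2/a^2)/4$ for both estimators. Its logarithmic derivative in $q$ is at most $C\zeta^2$ in absolute value, so we may take $\xi_b=-C\sigma\zeta^2$.

3. *The cell is not regular.* Let it contain $N$ units. For the restricted estimator and fixed $g$, the derivatives of $\log w$ and $\log(1-w)$ in $q$ are bounded by 6. For the absolute estimator, if $(g,w)$ satisfies (16) at $q'$, then $(e^{-6(q'-q)}g,w)$ satisfies it at $q$. At most $pN+2$ units are measured. So for both estimators we may take $\xi_b=-6\sigma(pN+2)$.

Since $\mathrm E(pN+2)^2\le C$, the Cauchy–Schwarz inequality gives
$$\mathrm E\xi_b^-\le C\sigma\{\zeta^2+\mathrm P(b\text{ is not regular})^{1/2}\}.$$
Choose $\zeta$ and then $p^*$ so that this is at most $\sigma/480$ and regularity has probability at least $8/9$.

The number of cells in case 1 is at most $J_0$ and has mean at least $J_0/3$. It is therefore at least $J_0/6$ with probability at least $1/5$. By Markov's inequality, $\sum_b\xi_b^-\le\sigma J_0/48$ with probability at least $9/10$. Hence
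$$\mathrm P\Big(\sum_b\xi_b\ge\sigma J_0/48\Big)\ge1/10 .\tag{18}$$

Under the hypothesis of (a) or of (b), there is $c>0$ with $\sigma J_0\ge c\lambda$ along a subsequence. Suppose that $\hat q\to q_0$ in probability. The function in braces in (17) is smooth and has its maximum at $q_0$. So along the subsequence, on the event in (18), the value of (17) at $q_0-\delta$ exceeds its value at $\hat q$ by at least
$$\lambda\{c\delta/48-C\delta^2-o_P(1)\}.$$
For small fixed $\delta>0$, this contradicts $\eta=o(\lambda)$. □

## REFERENCES

R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 6297–6302.

A. Blum & A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35, 193–205.

O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

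N. E. Breslow & K. C. Cain (1988). Logistic regression for two-stage case-control data. *Biometrika*, 75, 11–20.

N. E. Breslow & R. Holubkov (1997). Maximum likelihood estimation of logistic regression parameters under two-phase, outcome-dependent sampling. *Journal of the Royal Statistical Society Series B*, 59, 447–461.

N. E. Breslow, B. McNeney & J. A. Wellner (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. *The Annals of Statistics*, 31, 1110–1139.

N. E. Breslow & J. A. Wellner (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. *Scandinavian Journal of Statistics*, 34, 86–102.

J. Honda & A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. In *Proceedings of the 23rd Conference on Learning Theory*, pp. 67–79.

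D. M. Kluger & S. Bates (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

J. F. Lawless, J. D. Kalbfleisch & C. J. Wild (1999). Semiparametric methods for response-selective and missing data problems in regression. *Journal of the Royal Statistical Society Series B*, 61, 413–438.

A. Lee (2007). On the semiparametric efficiency of the Scott–Wild estimator under choice-based and two-phase sampling. *Journal of Applied Mathematics and Decision Sciences*, Article 86180.

J. Neyman & E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

T. Saegusa & J. A. Wellner (2013). Weighted likelihood estimation under two-phase sampling. *The Annals of Statistics*, 41, 269–295.

A. J. Scott & C. J. Wild (1997). Fitting regression models to case-control data by maximum likelihood. *Biometrika*, 84, 57–71.

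R. Song, H. Zhou & M. R. Kosorok (2009). A note on semiparametric efficient inference for two-stage outcome-dependent sampling with a continuous outcome. *Biometrika*, 96, 221–228.

R. Tao, D. Zeng & D.-Y. Lin (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. *Journal of the American Statistical Association*, 112, 1468–1476.

A. W. van der Vaart & J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

A. W. van der Vaart & J. A. Wellner (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, Birkhäuser, Boston.

A. W. van der Vaart & J. A. Wellner (2001). Consistency of semiparametric maximum likelihood estimators for two-phase sampling. *The Canadian Journal of Statistics*, 29, 269–288.

Y. Vardi (1985). Empirical distributions in selection bias models. *The Annals of Statistics*, 13, 178–203.

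A. Wald (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20, 595–601.

W. H. Wong & X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23, 339–362.

Y. Zou, H. Hu, G. Kremling & J. Näf (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
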